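# The Price of the Last Move in Games of Impulse Control and Stopping with a Quadratic Penalty and Small Fixed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller pays a fixed cost $\varepsilon$ for each impulse applied to a diffusion, and an adversary decides when the game ends. We ask how far apart the two Elliott–Kalton values of this game are when $\varepsilon$ is small. The dynamics are smooth and uniformly elliptic, and the controlled coordinates affect the payoff only through a quadratic penalty at stopping.

On a finite horizon, one value is within $\varepsilon$ of a frictionless optimal stopping value. The other is enclosed, up to $O(\varepsilon)$, between two points on the logarithmic-barrier central path of that stopping problem. In the frictionless continuation region the gap therefore lies between the orders $\varepsilon\log(1/\varepsilon)$ and $\sqrt\varepsilon$, so the game has no value for small $\varepsilon$.

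We then find the leading term of the gap in four regimes. If the game can run until exit from a bounded smooth domain and waiting is always strictly profitable, it is $\varepsilon\log_2\log(1/\varepsilon)$, whatever the coefficients. If the controlled coordinates move as an independent Brownian motion between impulses, it is an explicit multiple of $\varepsilon\log(1/\varepsilon)$ at a regular stationary free boundary, or when waiting is strictly profitable up to a deadline. Under the same assumption, for a piecewise monotone reward rate depending only on time, it is an explicit multiple of $\varepsilon^{2/3}$ at a non-degenerate interior optimal date, and of $\sqrt\varepsilon$ when the stopper is indifferent.

## 1. Introduction

This paper concerns the zero-sum game of impulse control and stopping formulated by Mguni [12]. Player I moves a diffusion by costly impulses and minimises a payoff. Player II maximises it by choosing when to stop, and the game also ends at a deadline or an exit (ruin) time. The game has two value functions, $V^-$ and $V^+$, according to which player responds to the other through a non-anticipative strategy.

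In this formulation an impulse made at the stopping time counts. A controller who responds may therefore wait until the game is stopped and then correct the position once. A controller who faces a responding stopper has to keep the position acceptable throughout. We ask what this right to the last move is worth when impulses are cheap.

The order of moves is known to matter in related games. Hernández-Hernández, Simon and Zervos [9] distinguish two values for a one-dimensional game between a singular controller and a stopper. Cosso [7] treats two impulse controllers who cannot act simultaneously. Campi and De Santis [6] construct equilibria for a non-zero-sum game of impulse control and stopping. Perninge [14] obtains a value for a class of path-dependent zero-sum games of impulse control and stopping. Existence theorems in this area often assume that an impulse at the final instant cannot lower the terminal cost (see, for example, Assumption 2.5(ii) of [15]). No such assumption is made in [12], and for the payoffs studied here it fails when $\varepsilon$ is small.

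Small fixed costs are well understood for a single controller. With a locally quadratic running loss, a cost $\varepsilon$ changes the value by an amount of order $\sqrt\varepsilon$, whose coefficient comes from an ergodic problem with frozen coefficients. See Altarovici, Muhle-Karbe and Soner [2] and Cai, Rosenbaum and Tankov [4, 5]. Vanishing costs in an explicitly solvable game between two impulse controllers are examined in [1]. We know of no corresponding asymptotics against a stopper. In that setting the opponent chooses when the loss is incurred, and the orders turn out to be different.

## 2. Contribution

For the class of games described below, we bound $V^+$ from both sides on a finite horizon by solutions of a semilinear equation in the uncontrolled variables. We also identify four laws for $V^+-V^-$, with their constants. Which law applies depends on how the frictionless stopping problem ends.

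As a by-product, $V^-<V^+$ for data that satisfy the standing assumptions of [12]. So the existence of a value asserted in [12, Theorem 4.1], and the inequality $V^-\ge V^+$ used there, need further hypotheses.

Several ingredients are borrowed. Resetting on exit from a moving region is the usual policy in optimal tracking [5]. The central path comes from interior-point methods [16]. The Airy solution of a Riccati equation in Lemma A.3 is classical in the theory of fold points [10]. Iterated logarithms produced by repeated squaring also occur in batched bandit problems [13].

### The Dynamics: Canonical Description

Let $B$ be a multidimensional Brownian motion with its augmented filtration. The state consists of a factor $X\in\mathbb R^n$ and a position error $Y\in\mathbb R^d$, started from $(x,y)$ at time $t$:

$$dX_s=\mu(X_s)\,ds+\sigma(X_s)\,dB_s,$$

$$Y_s=y+\int_t^s\tilde\mu(X_\theta,Y_\theta)\,d\theta+\int_t^s\tilde\sigma(X_\theta,Y_\theta)\,dB_\theta+\sum_{\tau_i\le s}\xi_i .$$

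We consider two settings, each with a terminal time $\bar\tau$.

- **(F) Finite horizon.** Here $\bar\tau=T<\infty$, $0\le t<T$ and $x\in\mathbb R^n$.
- **(E) Exit.** Here $\bar\tau$ is the first exit time of $X$ from a bounded smooth domain $A\ni x$. There is no deadline, the data do not depend on time, and $t=0$.

A control $u=[\tau_i,\xi_i]_{i\ge1}\in\mathcal U$ consists of stopping times $t\le\tau_1<\tau_2<\cdots$ and $\mathcal F_{\tau_i}$-measurable impulses $\xi_i\in\mathbb R^d$. The sequence may terminate. We write $N_s$ for the number of impulses in $[t,s]$ and require $N_{\bar\tau}<\infty$ a.s.

Player II chooses $\rho\in\mathcal T$, the set of stopping times with values in $[t,\bar\tau]$. The payoff is

$$J[u,\rho]=\mathbb E\Big[\int_t^\rho f(s,X_s)\,ds+\varepsilon N_\rho+g(\rho,X_\rho)+|Y_\rho|^2\Big].$$

### Standing Assumptions

**A.1.** The functions $\mu,\sigma,\tilde\mu,\tilde\sigma,f,g$ are smooth and bounded, with bounded derivatives of every order.

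**A.2.** The matrix $\Sigma=\binom{\sigma}{\tilde\sigma}$ satisfies $\Sigma\Sigma^\top\ge\lambda I$ for some $\lambda>0$.

In particular $\mathbb E\bar\tau<\infty$. The next assumption is in force only where stated.

**A.3.** Between impulses, $Y$ is a standard Brownian motion independent of $X$. That is, $\tilde\mu=0$, $\tilde\sigma\tilde\sigma^\top=I_d$ and $\sigma\tilde\sigma^\top=0$.

### Notation

The operator $\mathcal A$ is $\partial_s$ plus the generator of the uncontrolled pair $(X,Y)$. We put $\Gamma(\phi,\psi)=\langle\Sigma^\top\nabla\phi,\Sigma^\top\nabla\psi\rangle$ and $\Gamma(\phi)=\Gamma(\phi,\phi)$. A time subscript on a function means evaluation along the state process.

The frictionless problem is described by

$$h=f+\mathcal Ag,\qquad v(t,x)=\sup_{\rho\in\mathcal T}\mathbb E\int_t^\rho h_s\,ds,\qquad V^0=g+v .$$

Thus $h$ is the reward rate for waiting. We set

$$\mathcal C=\{v>0\},\qquad \tau^*=\inf\{s\ge t:v_s=0\},\qquad \Lambda_s=\int_t^s1_{\{v_\theta=0\}}\,d\theta .$$

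Positive constants $c,C,C_\eta$ may change from line to line. They never depend on $u$, $\rho$ or the small parameters $\varepsilon,\delta,m$.

## 3. Statement of Main Results

Following [12], and with $\alpha,\beta$ ranging over non-anticipative strategies, let

$$V^-=\inf_\alpha\sup_{\rho}J[\alpha(\rho),\rho],\qquad V^+=\sup_\beta\inf_uJ[u,\beta(u)],\qquad \Delta_\varepsilon=V^+-V^- .$$

We also use $\bar V=\inf_u\sup_\rho J[u,\rho]\ge V^+$, the cost that player I can guarantee with a single control. All asymptotics are for a fixed starting point as $\varepsilon\downarrow0$.

In setting (F), $v$ solves the complementarity problem

$$v\ge0,\qquad -\mathcal Av-h\ge0,\qquad v\,(-\mathcal Av-h)=0 .$$

Its *central path* is the family of positive solutions $z^\delta$, $0<\delta\le1$, of

$$z\,(-\mathcal Az-h)=\delta\quad\text{on }[0,T)\times\mathbb R^n,\qquad z(T,\cdot)=\delta .\tag{3.1}$$

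These are constructed in Lemma A.1.

**Theorem 3.1.** *In setting (F) there are constants $0<c_1\le1\le C_1$ such that, for $0<\varepsilon\le1/C_1$ and every starting point,*

$$V^0\le V^-\le V^0+\varepsilon,\qquad g+z^{c_1\varepsilon}-2\varepsilon\ \le\ V^+\ \le\ \bar V\ \le\ g+z^{C_1\varepsilon}+\varepsilon .$$

**Corollary 3.2.** *In setting (F), suppose that $v(t,x)>0$. Then for all small $\varepsilon$,*

$$c\,\varepsilon\log(1/\varepsilon)\le\Delta_\varepsilon\le C\sqrt\varepsilon ,$$

*so the game has no value. If moreover $\{h=0\}$ is Lebesgue-null, then $\Delta_\varepsilon=o(\sqrt\varepsilon)$.*

The classical $\sqrt\varepsilon$ term is therefore usually absent. The next three theorems give the exact leading term in four regimes. In the first, the constant depends on none of the data.

**Theorem 3.3 (stopping at ruin).** *In setting (E), suppose that $h>0$ on $\bar A$. Then*

$$\Delta_\varepsilon\sim\varepsilon\,\log_2\log(1/\varepsilon).$$

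For $a>0$ and $r\in[0,1]$, define

$$\psi_0(r,a)=\frac a2\int_0^1\theta^{\frac d2-1}e^{-ar(1-\theta)/2}\,d\theta,$$

$$\psi_1(r,a)=\frac a2(1+ar)^{\frac{d-3}2}\int_0^1\theta^{\frac d2-1}(1+ar\theta)^{\frac{1-d}2}\,d\theta,$$

and $\kappa_j(a)=\big(\int_0^1\psi_j(r,a)\,dr\big)^{-1}$. For $d=1$ this gives $\kappa_1(a)=1/\log(1+a)$.

In setting (E) we call the free boundary *regular* if $\mathcal C$ is an open set of class $C^2$ with $\bar{\mathcal C}\subset A$, the restriction of $v$ belongs to $C^2(\bar{\mathcal C})$, and $h<0$ on $\bar A\setminus\mathcal C$. This condition concerns the frictionless problem only.

**Theorem 3.4 (stopping at a deadline or a free boundary).** *Assume A.3.*

*(a) In setting (F), if $\inf h>0$, then*

$$\Delta_\varepsilon\sim\varepsilon\log(1/\varepsilon)\;\mathbb E\,\kappa_0\big(h(T,X_T)\big).$$

*(b) In setting (E), if the free boundary is regular and $x\in\mathcal C$, then*

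$$\Delta_\varepsilon\sim\varepsilon\log(1/\varepsilon)\;\mathbb E\,\kappa_1\big(|h(X_{\tau^*})|\big).$$

For example, let $(X,Y)$ be a planar Brownian motion between impulses. Take $A=(-2,2)$, $g=0$ and $f=1-3x^2$ on $\bar A$. Then $v=\frac12((1-x^2)^+)^2$, and $\Delta_\varepsilon\sim\varepsilon\log_3(1/\varepsilon)$ for $|x|<1$.

**Theorem 3.5 (stopping at a date, and indifference).** *In setting (F), assume A.3. Suppose that $h$ depends only on time and is monotone on each of finitely many intervals covering $[0,T]$. Then*

$$V^+=g+z^{d\varepsilon}+O(\varepsilon\log(1/\varepsilon)).$$

*In particular:*

*(a) Suppose that $s\mapsto\int_t^sh$ has a unique maximiser $t_*$ on $[t,T]$, with $t<t_*<T$ and $h'(t_*)<0$. Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Then*

$$\Delta_\varepsilon\sim\omega\Big(\frac{2d^2}{|h'(t_*)|}\Big)^{1/3}\varepsilon^{2/3}.$$

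*(b) If $h\equiv0$, then $\Delta_\varepsilon\sim\sqrt{2d(T-t)\varepsilon}$.*

**Remark 3.6.** The proofs give the same asymptotics for $V^+-V^0$ and $\bar V-V^0$. So the four laws also describe the cost of guarding against an adversarial stopping time, without reference to $V^-$.

**Remark 3.7.** The proofs use the penalty only by comparing it with $0$ and with thresholds that are bounded uniformly in $\varepsilon$. All results therefore hold with $|y|^2$ replaced by $|y|^2\wedge K$, for a sufficiently large constant $K$. The data are then bounded and Lipschitz, and the intervention cost is a positive constant, as the standing assumptions of [12] allow.

### Organisation

The rest of this section defines the policies used by the players. Section 4 gives an estimate for the number of impulses and the resulting bounds on the values. Section 5 proves the theorems, using three lemmas that are proved in the Appendix.

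### Definitions

We use two standard results.

1. The function $v$ is bounded and continuous, and vanishes at $s=T$ or on $\partial A$. It has a bounded gradient, lies in $W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$, and satisfies $\mathcal Av=-h1_{\mathcal C}$ a.e. [3, Chapter 3].
2. Itô's formula holds along $X$ for functions with this regularity, and $(s,X_s)$ spends zero time in Lebesgue-null sets [11, Chapter 2].

**Definition 3.8.** A *width* is a continuous function $z(s,x)$ that is bounded and bounded away from zero, lies in $W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$, and has $\nabla z$ and $\mathcal Az$ bounded. Its *corridor* is the set $\{r\le1\}$, where

$$r=|y|^2/z(s,x).$$

A pair $(u,\rho)$ is *confined* if $r_s\le1$ for $t\le s<\rho$.

**Definition 3.9.** A *test function* is a smooth function of $(s,x,z,y)$, evaluated at $z=z(s,x)$, which on the corridor takes values in $[0,1]$ and has bounded derivatives up to order two. It is a *gauge* if it equals $0$ where $r=0$ and $1$ where $r=1$. For instance, $r$ is a gauge.

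### Strategies

We identify a stopping time $\rho$ with the process $1_{\{\rho\le s\}}$, and compare controls through their cumulative impulses. A map $\alpha:\mathcal T\to\mathcal U$ or $\beta:\mathcal U\to\mathcal T$ is *non-anticipative* if, for every stopping time $\tau$, arguments that agree on $[t,\tau]$ have images that agree on $[t,\tau]$.

We need three policies.

- The strategy $\alpha^0(\rho)$ makes a single impulse, at time $\rho$, which sends $Y$ to $0$.
- The control $u^z$ sends $Y$ to $0$ whenever $r\ge1$.
- The strategy $\beta^z(u)=\inf\{s\ge t:r_s\ge1\}\wedge\bar\tau$ stops when the position, after any impulse, is at or beyond the edge of the corridor.

By right-continuity, $r\ge1$ at $\beta^z(u)$ whenever $\beta^z(u)<\bar\tau$. The outputs of $\alpha^0$, $\beta^z$ and $\beta^z\wedge\tau^*$ up to time $s$ are determined by $B$ and the opponent's play up to time $s$. These maps are therefore non-anticipative, whether agreement is required at every time or at almost every time.

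Every pair $(u^z,\rho)$ is confined, and so is every pair $(u,\rho)$ with $\rho\le\beta^z(u)$.

## 4. Preliminaries

**Lemma 4.1.** *Let $z$ be a width.*

*(i) If $\Theta$ is a test function and $(u,\rho)$ is confined, then*

$$\mathbb E\int_t^\rho\mathcal A\Theta\,ds\le1+\mathbb EN_\rho .$$

*(ii) The control $u^z$ satisfies $\mathbb EN_{\bar\tau}<\infty$. Under it, for every gauge $\Theta$ and every $\rho\in\mathcal T$,*

$$\mathbb EN_\rho\le1+\mathbb E\int_t^\rho\mathcal A\Theta\,ds .$$

*Proof.* The impulses cut $[t,\rho]$ into at most $N_\rho+1$ intervals, on each of which the state moves continuously within the corridor. Let $S$ be the sum of the increments of $\Theta$ over these intervals, with jumps excluded. Itô's formula gives $\mathbb ES=\mathbb E\int_t^\rho\mathcal A\Theta\,ds$, because the stochastic integrand is bounded and $\mathbb E\bar\tau<\infty$. Each increment is at most $1$, which proves (i).

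Now let $u=u^z$ and let $\Theta$ be a gauge. An interval between consecutive impulses contributes exactly $1$. Any other interval that begins or ends with an impulse contributes at least $0$. Hence $S\ge N_\rho-1$, and this also holds when $N_\rho=0$.

Apply this first with $\Theta=r$ and $\rho=\tau_k\wedge\bar\tau$. The resulting bound on $\mathbb EN_\rho$ does not depend on $k$, so $\mathbb EN_{\bar\tau}<\infty$. The argument then applies to every $\rho$, which gives (ii). ∎

**Lemma 4.2.** *Let $z$ be a width with $z\le C_0$, $|\mathcal Az|\le C_0$ and $|\nabla z|^2\le C_0z$. There is a gauge $\Psi$ such that*

$$c_1/z\le\mathcal A\Psi\le C_1/z\quad\text{on the corridor}.$$

*The constants $0<c_1\le1\le C_1$ depend only on $C_0$ and the coefficients.*

*Proof.* Direct differentiation gives

$$z\,\mathcal Ar=\mathcal A|y|^2-r\,\mathcal Az-\frac{\Gamma(|y|^2,z)}z+r\,\frac{\Gamma(z)}z .\tag{4.1}$$

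Since $|y|=\sqrt{rz}$, the right side equals $\operatorname{tr}(\tilde\sigma\tilde\sigma^\top)+O(\sqrt r)$ on the corridor. Also $4\lambda r\le z\Gamma(r)\le C$, because $|\nabla_yr|^2=4r/z$.

Take $\Psi=(e^{Kr}-1)/(e^K-1)$. Then

$$z\,\mathcal A\Psi=\frac{Ke^{Kr}}{e^K-1}\Big(z\mathcal Ar+\frac K2z\Gamma(r)\Big).$$

The bracket is bounded above. It is at least $\lambda d-C\sqrt r+2K\lambda r$, which exceeds $\lambda d/2$ when $K$ is large. ∎

### Value Functions

**Lemma 4.3.** *In both settings, $V^0\le V^-\le V^0+\varepsilon$.*

*Proof.* By Itô's formula for $g$,

$$J[u,\rho]=g(t,x)+\mathbb E\Big[\int_t^\rho h\,ds+\varepsilon N_\rho+|Y_\rho|^2\Big].$$

The last two terms are non-negative, and their sum is $\varepsilon$ under $\alpha^0$. ∎

Applying Itô's formula also to a width $z$ gives

$$J[u,\rho]=(g+z)(t,x)+\mathbb E\Big[|Y_\rho|^2-z_\rho+\varepsilon N_\rho+\int_t^\rho(h+\mathcal Az)\,ds\Big].\tag{4.2}$$

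**Lemma 4.4.** *Let $z=v+m$ with $0<m\le1$. For every $\rho\in\mathcal T$,*

$$J[u^z,\rho]-V^0\le m+\varepsilon\mathbb EN_\rho+\mathbb E\int_t^\rho h1_{\{v=0\}}\,ds.\tag{4.3}$$

*For every $u\in\mathcal U$, with $\rho=\beta^z(u)\wedge\tau^*$,*

$$J[u,\rho]-V^0\ge m\,\mathbb P(\rho<\tau^*)+\varepsilon\mathbb EN_\rho.\tag{4.4}$$

*Proof.* In this case (4.2) reads

$$J-V^0=\mathbb E\Big[|Y_\rho|^2-v_\rho+\varepsilon N_\rho+\int_t^\rho h1_{\{v=0\}}\,ds\Big].$$

Under $u^z$ we have $|Y_\rho|^2-v_\rho\le m$, which gives (4.3). In the situation of (4.4) the integral vanishes. Moreover $|Y_\rho|^2-v_\rho$ is at least $m$ on $\{\rho<\tau^*\}$ and at least $0$ on $\{\rho=\tau^*\}$. ∎

## 5. A Corridor Approach

Each proof has the same three steps.

1. Choose a width and a gauge, and estimate the number of impulses by Lemma 4.1.
2. Bound $\bar V$ from above using $u^z$.
3. Bound $V^+$ from below using $\beta^z$ or $\beta^z\wedge\tau^*$.

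In the last step we may assume $\mathbb EN_\rho<\infty$, since otherwise $J=\infty$. Lemma 4.3 converts estimates of $V^+-V^0$ into estimates of $\Delta_\varepsilon$, with an error of at most $\varepsilon$.

**Proof of Theorem 3.1.** The bounds on $V^-$ are Lemma 4.3. By Lemma A.1, the widths $z^\delta$ satisfy the hypotheses of Lemma 4.2 with one constant $C_0$ for all $\delta\le1$. Let $c_1,C_1$ be the resulting constants. For $z=z^\delta$ we have $h+\mathcal Az=-\delta/z$.

First take $\delta=C_1\varepsilon$ and $u=u^z$. For every $\rho$,

$$|Y_\rho|^2\le z_\rho,\qquad \varepsilon\mathbb EN_\rho\le\varepsilon+\mathbb E\int_t^\rho\frac\delta z\,ds .$$

Hence (4.2) gives $J\le g+z+\varepsilon$.

Next take $\delta=c_1\varepsilon$, any $u$, and $\rho=\beta^z(u)$. Either $|Y_\rho|^2\ge z_\rho$, or $\rho=T$ and $z_\rho=\delta$. Therefore

$$|Y_\rho|^2-z_\rho\ge-\delta,\qquad \varepsilon\mathbb EN_\rho\ge-\varepsilon+\mathbb E\int_t^\rho\frac\delta z\,ds .$$

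Hence (4.2) gives $J\ge g+z-\delta-\varepsilon\ge g+z-2\varepsilon$. ∎

**Proof of Corollary 3.2.** The upper bound follows from Theorem 3.1 and (6.1).

For the lower bound, let $z=z^\delta$. By Lemma A.1, $\mathcal A\log z\ge-C_2/z$ with $C_2$ independent of $\delta$. Put $\delta'=\delta/C_2$. Itô's formula for $z-v$ and for $\log z$ gives

$$(z-v)(t,x)=\mathbb E\Big[z_{\tau^*}+\int_t^{\tau^*}\frac\delta z\,ds\Big]\ge\mathbb E\Big[z_{\tau^*}+\delta'\log\frac{z(t,x)}{z_{\tau^*}}\Big]\ge\delta'\log\frac{v(t,x)}{\delta'} .$$

The last step uses $z_{\tau^*}\ge\delta'\log(z_{\tau^*}/\delta')$ and $z\ge v$. Take $\delta=c_1\varepsilon$ and use $\Delta_\varepsilon\ge z^\delta-v-3\varepsilon$.

Finally, suppose that $\{h=0\}$ is null. By Lemma A.1 the functions $\sqrt{z^\delta}$ are uniformly Lipschitz in $x$ and converge to $\sqrt v$. Hence $|\nabla v|^2\le Cv$, and Lemma 4.2 applies to $v+m$ uniformly in $m\le1$. Fix $\eta>0$ and put $m=\eta\sqrt\varepsilon$. By (4.3) and Lemma 4.1,

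$$\frac{\bar V-V^0}{\sqrt\varepsilon}\le\eta+\sqrt\varepsilon+\mathbb E\int_t^T\Big(\frac{C\sqrt\varepsilon}{v+\eta\sqrt\varepsilon}+\frac{h1_{\{v=0\}}}{\sqrt\varepsilon}\Big)^+ds .$$

We have $h\le0$ on $\{v=0\}$ before time $T$, since otherwise a short wait would give $v>0$. So the integrand is at most $C/\eta$, and it tends to zero off the null set $\{v=h=0\}$. Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$. ∎

The idea behind Theorem 3.3 is as follows. After a reset at distance $\ell$ from $\partial A$, the error accumulated before exit is typically of order $\ell$. The corridor becomes that narrow only at distance $\ell^2$, so each reset roughly squares the distance. The gauge below measures this effect.

**Proof of Theorem 3.3.** Here $\tau^*=\bar\tau$, and $v\in C^2(\bar A)$ solves $\mathcal Av=-h$ with zero boundary values. By Hopf's lemma, $\nabla v\ne0$ on $\partial A$. Let

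$$z=v+m,\qquad R=(z^2+|y|^2)^{1/2}.$$

Between impulses, the process $(z_s,Y_s)$ has bounded drift and covariance. By A.2 its covariance is uniformly elliptic on $\{R\le R_0\}$, for some $R_0>0$ independent of $m$.

*Step 1: an occupation estimate.* Regard $\chi=z/R$ as a function of $(z,y)$. Then

$$|\nabla\chi|=\frac{|y|}{R^2},\qquad R^2D^2\chi=\operatorname{diag}(0,-I_d)+O\Big(\frac{|y|}R\Big).$$

On the part of the corridor where $R\le R_0$, it follows that

$$R^2\mathcal A\chi\le-c+C\frac{|y|}R,\qquad R^2\Gamma(\chi)\ge c\frac{|y|^2}{R^2}.$$

For a large fixed $K$, the test function $\Theta=e^{-K\chi}$ therefore satisfies there

$$\mathcal A\Theta=K\Theta\Big(-\mathcal A\chi+\frac K2\Gamma(\chi)\Big)\ge\frac c{R^2}.$$

Where $R\ge R_0$, $\mathcal A\Theta$ is bounded. Thus $\mathcal A\Theta\ge c/R^2-C$ on the whole corridor. By Lemma 4.1(i), every confined pair satisfies

$$\mathbb E\int_0^\rho R^{-2}\,ds\le C(1+\mathbb EN_\rho).\tag{5.1}$$

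*Step 2: the gauge.* Put $M=e(1+\max v)$ and

$$Q=z^2+(M-z)|y|^2,\qquad \Phi(q)=\log_2\log(M^2/q),\qquad \Psi=\Phi(z^2)-\Phi(Q).$$

As $r$ increases from $0$ to $1$, $Q$ increases from $z^2$ to $Mz$. Since $\Phi(z^2)-\Phi(Mz)=1$, the function $\Psi$ is a gauge.

On the corridor we have $R^2\le Q\le MR^2$, $\log(M^2/Q)\ge1$, $|\mathcal AQ|\le C$ and $\Gamma(Q)\le CQ$. Hence, for every $\eta>0$,

$$|\mathcal A\Phi(Q)|\le\frac C{Q\log(M^2/Q)}\le\frac\eta{R^2}+C_\eta .$$

Apply Itô's formula to $\Phi(z^2)$, whose initial value is bounded in $m$ because $v(x)>0$. Using (5.1) and renaming $\eta$, we obtain for every confined pair

$$\Big|\mathbb E\int_0^\rho\mathcal A\Psi\,ds-\mathbb E\,\Phi(z_\rho^2)\Big|\le\eta\,\mathbb EN_\rho+C_\eta.\tag{5.2}$$

Note that $0\le\Phi(z_\rho^2)\le\Phi(m^2)$, with equality on the right when $\rho=\tau^*$.

*Step 3: the bounds.* Let $\eta<1$. With $m=\varepsilon$ and $u=u^z$, Lemma 4.1(ii) and (5.2) give $(1-\eta)\mathbb EN_\rho\le\Phi(m^2)+C_\eta$. By (4.3),

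$$\bar V-V^0\le\varepsilon+\varepsilon\,\frac{\Phi(m^2)+C_\eta}{1-\eta}.$$

With $m=\varepsilon\log(1/\varepsilon)$, any $u$, and $\rho=\beta^z(u)\wedge\tau^*$, Lemma 4.1(i) and (5.2) give

$$(1+\eta)\mathbb EN_\rho\ge\Phi(m^2)\,\mathbb P(\rho=\tau^*)-C_\eta .$$

For small $\varepsilon$ we have $m\ge\varepsilon\Phi(m^2)$. So (4.4) yields

$$V^+-V^0\ge\frac{\varepsilon\,\Phi(m^2)}{1+\eta}-C_\eta\varepsilon .$$

For both choices of $m$, $\Phi(m^2)\sim\log_2\log(1/\varepsilon)$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.4.** In case (a), put $j=0$ and $a=h$. In case (b), put $j=1$ and let $a$ be a smooth positive function on $\bar A$ that equals $-h$ near $\partial\mathcal C$. Write $\kappa=\kappa_j(a)$, which is a smooth function of the state, bounded above and away from zero. We must show that the coefficient of $\varepsilon\log(1/\varepsilon)$ is $\mathbb E\kappa_{\tau^*}$.

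*Step 1: the gauge.* The function $\psi_j$ is smooth and positive, and it solves

$$2r(1+jar)\,\partial_r\psi_j+\big(d+(1+2j)ar\big)\psi_j=a.\tag{5.3}$$

This is checked with the integrating factor $r^{d/2}e^{ar/2}$ for $j=0$, and $r^{d/2}(1+ar)^{(3-d)/2}$ for $j=1$. For $z=v+m$, define

$$\Psi=\kappa\int_0^r\psi_j(r',a)\,dr',\qquad \Xi=\kappa\log z .$$

By the definition of $\kappa_j$, $\Psi$ is a gauge.

Put $\gamma=\Gamma(z)/z$, which is bounded uniformly in $m$ by Lemma A.2(i). Under A.3, formula (4.1) and direct calculation give, in $\mathcal C$,

$$z\mathcal Ar=d+(h+\gamma)r,\qquad z\Gamma(r)=4r+\gamma r^2,\qquad z\mathcal A\log z=-h-\gamma/2 .$$

The terms of $\mathcal A(\Psi+\Xi)$ that contain a derivative of $a$ are $O(z^{-1/2})$. Hence, on the corridor over $\mathcal C$,

$$z\,\mathcal A(\Psi+\Xi)=\kappa\Big[\Big(2r+\frac{\gamma r^2}2\Big)\partial_r\psi_j+\big(d+(h+\gamma)r\big)\psi_j-h-\frac\gamma2\Big]+O(\sqrt z).$$

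By (5.3), the bracket vanishes when $h=(1-2j)a$ and $\gamma=4ja$. The first equality holds wherever $v$ is small enough. For the second, $\gamma=(1-m/z)\,\Gamma(v)/v$, and $\Gamma(v)/v-4ja\to0$ uniformly as $v\to0$ by Lemma A.2(i). Consequently, for every $\eta\in(0,1)$,

$$|\mathcal A(\Psi+\Xi)|\le\frac\eta z+C_\eta+\frac{Cm}{z^2}.$$

The same bound holds outside $\bar{\mathcal C}$, where $z=m$ and the left side is $O(1/m)$. The set $\partial\mathcal C$ is null.

Integrate this bound using Lemma A.2(ii), and apply Itô's formula to $\Xi$, whose initial value is bounded in $m$. After renaming $\eta$, every confined pair satisfies

$$\Big|\mathbb E\int_t^\rho\mathcal A\Psi\,ds-\mathbb E\Big[\kappa_\rho\log\frac1{z_\rho}\Big]\Big|\le\eta\log\frac1m+C_\eta+\frac Cm\,\mathbb E\Lambda_\rho.\tag{5.4}$$

Here $-C\le\kappa_\rho\log(1/z_\rho)\le\kappa_\rho\log(1/m)$, with equality on the right when $\rho=\tau^*$.

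*Step 2: the upper bound.* Take $m=\varepsilon\sqrt{\log(1/\varepsilon)}$ and $u=u^z$. In case (a), $\Lambda=0$. In case (b), $h\le-c_0<0$ on $\{v=0\}$. So in both cases (4.3) gives

$$J[u^z,\rho]-V^0\le m+\varepsilon\mathbb EN_\rho-c_0\mathbb E\Lambda_\rho .$$

Replacing $\rho$ by $\rho\vee\tau^*$ does not decrease the right side, so we may assume $\rho\ge\tau^*$. Now use Lemma 4.1(ii) and (5.4). For small $\varepsilon$ we have $C\varepsilon/m\le c_0/2$, and therefore

$$\frac{\bar V-V^0}{\varepsilon\log(1/m)}\le\eta+o(1)+\mathbb E\sup_{\tau^*\le s\le\bar\tau}\Big(\kappa_s-\frac{c_0\Lambda_s}{2\varepsilon\log(1/m)}\Big).$$

The process $\kappa_s$ is bounded and continuous, and $\Lambda_s>0$ for $s>\tau^*$ by Lemma A.2(iii). So the supremum converges boundedly to $\kappa_{\tau^*}$.

*Step 3: the lower bound.* Take $m=\varepsilon\log^2(1/\varepsilon)$, any $u$, and $\rho=\beta^z(u)\wedge\tau^*$. Then $\Lambda_\rho=0$. By (4.4), Lemma 4.1(i) and (5.4),

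$$J[u,\rho]-V^0\ge m\,\mathbb P(\rho<\tau^*)+\varepsilon\log\frac1m\,\Big(\mathbb E[\kappa_{\tau^*}1_{\{\rho=\tau^*\}}]-\eta\Big)-C_\eta\varepsilon .$$

For small $\varepsilon$ we have $m\ge\varepsilon\log(1/m)\sup\kappa$. Hence

$$V^+-V^0\ge\varepsilon\log(1/m)\,(\mathbb E\kappa_{\tau^*}-\eta)-C_\eta\varepsilon .$$

In both steps $\log(1/m)\sim\log(1/\varepsilon)$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 3.5.** Let $\delta=d\varepsilon$ and $z=z^\delta$. By uniqueness, $z$ depends only on time and solves $z'=-h-\delta/z$. Use the gauge $r$. By (4.1), $\mathcal Ar=(d-rz')/z$, so

$$h+\mathcal Az+\varepsilon\mathcal Ar=-\varepsilon r\,z'/z .$$

Insert this in (4.2), using $u^z$ and $\beta^z$ as in the proof of Theorem 3.1. We find that $V^+$ and $\bar V$ both differ from $g+z$ by at most

$$(d+1)\varepsilon+\varepsilon\int_t^T\frac{|z'|}z\,ds .$$

Differentiating the equation gives $z''-(\delta/z^2)z'=-h'$. On an interval where $h$ is monotone, $z'\exp(-\int\delta/z^2)$ is therefore monotone, so $z'$ changes sign at most once there. Thus $z$ has a number of intervals of monotonicity that is bounded independently of $\delta$. Since $c\delta\le z\le C$, the integral is $O(\log(1/\varepsilon))$. This proves the first assertion.

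Part (a) now follows from Lemma A.3. For part (b), $v=0$ and $z(t)=\sqrt{\delta^2+2\delta(T-t)}$. ∎

## 6. Appendix

**Lemma A.1.** *In setting (F), for $0<\delta\le1$, problem (3.1) has a unique classical solution $z=z^\delta$ that is bounded and bounded below by a positive constant. With constants independent of $\delta$,*

$$c\delta\le z\le C,\qquad|\mathcal Az|\le C,\qquad|\nabla z|^2\le Cz,$$

*and*

$$v(t,x)\le z(t,x)\le v(t,x)+\sqrt{\delta^2+2\delta(T-t)}.\tag{6.1}$$

*Proof.* Put $H=1+\|h\|_\infty$ and consider

$$\mathcal Az+h+\frac{\delta}{\max(z,\delta/H)}=0,\qquad z(T,\cdot)=\delta .$$

The nonlinearity is bounded, Lipschitz and non-increasing. So there is a unique bounded classical solution, and the comparison principle holds. The constant $\delta/H$ is a subsolution. Hence $z\ge\delta/H$, and $z$ solves (3.1). Uniqueness in the stated class also follows by comparison. Moreover $|\mathcal Az|\le2H$, so $|z(s,\cdot)-\delta|\le2H(T-s)$.

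Comparing $z$ with its time translate gives

$$|z(s-\theta,\cdot)-z(s,\cdot)|\le\theta\,(2H+T\|\partial_sh\|_\infty).$$

Thus $\partial_sz$ is bounded uniformly in $\delta$, and so is $(\mathcal A-\partial_s)z$.

Fix $(s,x)$, let $\ell=\sqrt{z(s,x)}\le C$, and put $w(x')=\ell^{-2}z(s,x+\ell x')$. Then $w>0$ and $w(0)=1$. Also $w$ solves a uniformly elliptic equation whose right side, coefficients and Lipschitz constants of the coefficients are bounded uniformly. Harnack's inequality [8, Theorems 9.20 and 9.22] bounds $w$ on the unit ball. The interior $W^{2,p}$ estimate [8, Theorem 9.11] with $p>n$ then gives $|\nabla w(0)|\le C$. This is the bound $|\nabla z|^2\le Cz$.

For every $\rho\in\mathcal T$,

$$z(t,x)=\mathbb E\Big[z_\rho+\int_t^\rho\Big(h+\frac\delta z\Big)ds\Big].$$

Hence $z\ge v$. Now let $b(s)=\sqrt{\delta^2+2\delta(T-s)}$, so that $b'=-\delta/b$. Take for $\rho$ the first time that $z_s\le b(s)$, which is at most $T$. The right side is then at most

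$$v(t,x)+\mathbb E\Big[b(\rho)+\int_t^\rho\frac\delta b\,ds\Big]=v(t,x)+b(t).\qquad∎$$

**Lemma A.2.** *Under the hypotheses of Theorem 3.4, let $j$ and $a$ be as in its proof, and let $z=v+m$ with $m$ small.*

*(i) On $\mathcal C$, the ratio $\Gamma(v)/v$ is bounded, and $\Gamma(v)/v-4ja\to0$ uniformly as $v\to0$.*

*(ii) For all $\rho\in\mathcal T$,*

$$\mathbb E\int_t^\rho\frac{ds}z\le C\log\frac1m+\frac Cm\mathbb E\Lambda_\rho,\qquad \mathbb E\int_t^\rho\frac{m\,ds}{z^2}\le C+\frac Cm\mathbb E\Lambda_\rho .$$

*(iii) Almost surely, $\Lambda_s>0$ for all $s\in(\tau^*,\bar\tau]$.*

*Proof.* In case (a), $\tau^*=T$ and $v(s,\cdot)=\mathbb E\int_s^Th\ge c(T-s)$. Lipschitz dependence of $X$ on its initial point gives $|\nabla v|\le C(T-s)$. All three claims follow.

Consider case (b). Choose $\zeta\in C^2(\bar A)$ that is positive in $\mathcal C$, negative outside $\bar{\mathcal C}$, and equal to the signed distance near $\partial\mathcal C$.

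(i) Since $v$ is non-negative and $C^1$, both $v$ and $\nabla v$ vanish on $\partial\mathcal C$. The Hessian taken from inside therefore annihilates tangent vectors. It equals $k\nu\nu^\top$, where $\nu$ is the inner normal, and the equation $\mathcal Av=-h$ gives $\frac12k|\sigma^\top\nu|^2=a$. Taylor expansion along normals yields, uniformly,

$$v=\tfrac12k\zeta^2+o(\zeta^2),\qquad \nabla v=k\zeta\nu+o(\zeta).$$

Thus $\Gamma(v)/v=2k|\sigma^\top\nu|^2+o(1)=4a+o(1)$. By compactness, the ratio is bounded and $v\ge c(\zeta^+)^2$.

(ii) Choose $b_0>0$ such that $\Gamma(\zeta)\ge c$ on $\{|\zeta|\le b_0\}$. Let $l(b)$ be the expected local time of $\zeta(X)$ at level $b$ up to time $\rho$. By Tanaka's formula,

$$\tfrac12l(b)=\mathbb E(\zeta_\rho-b)^+-(\zeta_0-b)^+-\mathbb E\int_0^\rho1_{\{\zeta>b\}}\,\mathcal A\zeta\,ds .$$

So $l\le C$. By the occupation formula, the expected time that $\zeta(X)$ spends in any interval $I\subset[-b_0,b_0]$ is at most $C|I|$. The same display then shows that $l$ is Lipschitz on $[-b_0,b_0]$, uniformly in $\rho$.

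The occupation formula also gives $\int_{-\sqrt m}^0l(b)\,db\le C\,\mathbb E\Lambda_\rho$. Therefore

$$l(b)\le C\big(b+\sqrt m+m^{-1/2}\,\mathbb E\Lambda_\rho\big),\qquad 0\le b\le b_0 .$$

To bound the contribution of $\{0<\zeta\le b_0\}$ to the two integrals in (ii), integrate this inequality against $(b^2+m)^{-1}$ and $m(b^2+m)^{-2}$. Both weights have mass $O(m^{-1/2})$ on $[0,b_0]$. Their first moments are $O(\log(1/m))$ and $O(1)$ respectively. The region $\{\zeta\le0\}$ contributes $\mathbb E\Lambda_\rho/m$, and the region $\{\zeta>b_0\}$ contributes $O(1)$.

(iii) After $\tau^*$, the process $\zeta(X)$ starts from $0$ with bounded drift and a non-degenerate martingale part. By the law of the iterated logarithm it takes negative values arbitrarily soon. Continuity of the paths gives the claim. ∎

**Lemma A.3.** *Under the hypotheses of Theorem 3.5(a), put $k=|h'(t_*)|/2$. Then, as $\delta\downarrow0$,*

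$$z^\delta(t)-v(t)\sim\omega\,k^{-1/3}\delta^{2/3}.$$

*Proof.* Let $D(s)=\int_s^{t_*}h$. It is positive on $[t,T]\setminus\{t_*\}$, and $D(s)\sim k(s-t_*)^2$ near $t_*$. Also $v(s)=D(s)-\min_{[s,T]}D$. The function $p=z^\delta-D$ satisfies

$$p'=-\frac\delta{p+D},\qquad p(t)=z^\delta(t)-v(t).$$

By (6.1), $p(s)\to-\min_{[s,T]}D$ as $\delta\downarrow0$.

*The exact parabola.* For $q<\omega$, put $\theta(q)=-\mathrm{Ai}'(-q)/\mathrm{Ai}(-q)$. Airy's equation gives

$$-\theta'(q)=q+\theta(q)^2=\frac{1}{\mathrm{Ai}(-q)^2}\int_{-q}^\infty\mathrm{Ai}(w)^2\,dw>0 .$$

Moreover $\theta(q)\sim\sqrt{-q}$ as $q\to-\infty$, and $\theta(q)\to-\infty$ as $q\uparrow\omega$. So the inverse function $q(\theta)$ is defined on $\mathbb R$ and solves $q'=-1/(q+\theta^2)$.

For $K>0$, set $\ell=(\delta/K^2)^{1/3}$ and

$$D_K(s)=K(s-t_*)^2,\qquad p_K(s)=K\ell^2\,q\big((s-t_*)/\ell\big).$$

Then $p_K+D_K>0$ and $p_K'=-\delta/(p_K+D_K)$. For fixed $\eta>0$, as $\delta\downarrow0$,

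$$p_K(t_*+\eta)\to-K\eta^2,\qquad p_K(t_*-\eta)\sim\omega K^{-1/3}\delta^{2/3}.\tag{6.2}$$

*Comparison.* Fix $0<k_-<k<k_+$. Choose $\eta$ so small that $I=[t_*-\eta,t_*+\eta]\subset(t,T)$, that $D_{k_-}\le D\le D_{k_+}$ on $I$, and that

$$k_-\eta^2<\min_{[t_*+\eta,T]}D<k_+\eta^2 .$$

For small $\delta$ we then have $p_{k_+}<p<p_{k_-}$ at $t_*+\eta$.

Wherever $p>p_{k_-}$ in $I$, we have $p+D>p_{k_-}+D_{k_-}>0$, and hence $(p-p_{k_-})'>0$. Such an inequality would persist up to $t_*+\eta$, which is impossible. The same argument excludes $p_{k_+}>p$. Thus $p_{k_+}\le p\le p_{k_-}$ on $I$.

On $[t,t_*-\eta]$ we have $z^\delta\ge v=D$, which is bounded away from zero. So $p(t)=p(t_*-\eta)+O(\delta)$. Apply (6.2) and let $k_\pm\to k$. ∎

## 7. Conclusion

For uniformly elliptic games with a quadratic stopping penalty, the right to the last move limits the controller's loss to a single fee $\varepsilon$. Without that right, the loss on a finite horizon is governed by the central path of the frictionless stopping problem. In the regimes of Theorems 3.3–3.5 the loss has order $\varepsilon\log\log(1/\varepsilon)$, $\varepsilon\log(1/\varepsilon)$, $\varepsilon^{2/3}$ or $\varepsilon^{1/2}$, and the corridor rules in the proofs attain the leading constants for both players.

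For a general time-dependent free boundary, Theorem 3.1 and Corollary 3.2 apply, but we have not determined the leading term. Proportional costs, and running costs that depend on the controlled coordinates, are not treated.

## References

[1] R. Aïd, M. Basei, G. Callegaro, L. Campi and T. Vargiolu, *Nonzero-sum stochastic differential games with impulse controls: a verification theorem with applications*, arXiv:1605.00039.

[2] A. Altarovici, J. Muhle-Karbe and H. M. Soner, *Asymptotics for fixed transaction costs*, arXiv:1306.2802.

[3] A. Bensoussan and J.-L. Lions, *Applications of Variational Inequalities in Stochastic Control*, North-Holland, 1982.

[4] J. Cai, M. Rosenbaum and P. Tankov, *Asymptotic lower bounds for optimal tracking: a linear programming approach*, arXiv:1510.04295.

[5] J. Cai, M. Rosenbaum and P. Tankov, *Asymptotic optimal tracking: feedback strategies*, arXiv:1603.09472.

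[6] L. Campi and D. De Santis, *Nonzero-sum stochastic differential games between an impulse controller and a stopper*, arXiv:1904.00059.

[7] A. Cosso, *Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities*, arXiv:1206.1219.

[8] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[9] D. Hernández-Hernández, R. S. Simon and M. Zervos, *A zero-sum game between a singular stochastic controller and a discretionary stopper*, arXiv:1212.2074.

[10] M. Krupa and P. Szmolyan, *Extending geometric singular perturbation theory to nonhyperbolic points: fold and canard points in two dimensions*, SIAM J. Math. Anal., 33 (2001), pp. 286–314.

[11] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[12] D. Mguni, *A viscosity approach to stochastic differential games of control and stopping involving impulsive control*, arXiv:1803.11432.

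[13] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg, *Batched bandit problems*, Ann. Statist., 44 (2016), pp. 660–681.

[14] M. Perninge, *Optimal stopping of BSDEs with constrained jumps and related zero-sum games*, arXiv:2308.16504.

[15] M. Perninge, *Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities*, arXiv:2409.04207.

[16] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, 1997.
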